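\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pt}{\tilde{\mathbb{P}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}
\title[A Scalar Proof for Kernel Sample Selection]{A Scalar Proof of Uniform Consistency for Kernel Causal Inference with Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Singh's uniform consistency theorem for kernel estimators of dose response curves with outcomes missing at random. The estimators, penalties, and rates are unchanged. The proof consists of one variance calculation and one deterministic inequality for scalar ridge regression. It needs no operator-valued regression, population ridge solution, resolvent estimate, or exponential concentration inequality. The same two steps cover dynamic selection. They also give $\sqrt n$ inference for discrete treatments with no assumption of spectral decay.

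\textbf{Keywords}: kernel ridge regression, source condition, sample selection, dose response
\end{abstract}

\maketitle

\section{Introduction}

Outcomes in an observational study are often recorded for only part of the sample. If covariates explain both treatment and selection, causal response curves can still be recovered from the regression on complete cases. Singh \cite{S} estimates these curves by kernel methods. His main theorem \cite[Theorem 4.8]{S} gives uniform rates for four response curves and their derivatives. Its proof combines three imported rates: for a regression, for a mean embedding, and for a conditional expectation operator in Hilbert--Schmidt norm.

We prove that theorem from first principles, under slightly weaker hypotheses (Theorem~\ref{thm:main}). The entire error analysis is Lemma~\ref{lem:sampling}, Lemma~\ref{lem:ridge}, and the short proof after them. Table~\ref{tab} shows what these replace. The remaining material reuses the two lemmas for the other three statistical guarantees in the main text of \cite{S}, and is not needed for the main theorem.

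\begin{table}[ht]
\caption{Ingredients of the two proofs}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Step & In \cite{S} & Here\\
\midrule
Probability & Bennett's inequality in Hilbert space & Lemma~\ref{lem:sampling}\\
Marginal reweighting & mean embedding rate & Lemma~\ref{lem:sampling}\\
Regression & sampling error \cite{SZ} and approximation error \cite{CDV} & Lemma~\ref{lem:ridge}\\
Conditional reweighting & operator-valued regression \cite{SSG} & Lemma~\ref{lem:ridge}\\
$L^2$ rates for inference & regression \cite{CDV} and Riesz representer \cite{KRRR} & Lemma~\ref{lem:ridge}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preview}

Consider the mean outcome under treatment $d'$ among those who received $d$. Singh's estimator amounts to two scalar ridge regressions. The first fits the outcome regression $\hat\gamma$. The second regresses the fitted values $\hat\gamma(1,d',X_i)$ on $D_i$. The second response depends on the whole sample, so a rate for a fixed response does not apply. In \cite{S} this is handled by estimating the entire conditional expectation operator.

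We make the scalar bound deterministic instead. A single random number $\eps=O_p(n^{-1/2})$ controls the sampling error of every product of two RKHS functions. Given $\eps$, the first order condition of ridge regression, tested against the estimation error, bounds that error by a multiple of $\eps/\lambda+\lambda^{(c-1)/2}$. Here $\lambda$ is the penalty and $c$ is the smoothness. The bound holds for all responses at once, so it can be applied to its own output.

Section~\ref{sec:related} reviews earlier proofs and Section~\ref{sec:rkhs} fixes notation. Sections~\ref{sec:static} and~\ref{sec:dynamic} state the static and dynamic results. The appendices contain all proofs.

\section{Related work}\label{sec:related}

\textbf{Sample selection.} The model, estimators, and consistency rates are from \cite{S}, which builds on \cite{SXG}. Identification goes back to Huber \cite{Huber} and to Bia, Huber, and Laff\'ers \cite{BHL}, who also give the dynamic score used below. Kim and Wang \cite{KW} study a different two-stage kernel estimator of the average dose response, under integrated and pointwise losses.

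\textbf{Ridge regression.} The shortest earlier route that we know to the main theorem is the one taken in \cite{S}. It rests on the argument of Smale and Zhou \cite{SZ}, which compares the estimator with a population ridge solution through the empirical resolvent, and on its extension to operators \cite{SSG}. That route can be shortened by using Chebyshev's inequality in place of Bennett's. It still needs the population solution, separate sampling and approximation bounds, and regression in a space of operators. Later analyses \cite{FS,LMMG,SXG} obtain faster rates from spectral decay, with more machinery. The elementary analysis of Mourtada and Rosasco \cite{MR} bounds prediction risk rather than uniform error.

\textbf{Borrowed ideas.} Separating deterministic stability from sampling error is the viewpoint of \cite{DRCDO}. Playing a source condition against an optimality condition is standard in Tikhonov regularization \cite{EHN}. The penalized norm below, and its use with Cauchy--Schwarz and second moments, are familiar from smoothing splines \cite[Chapter 9]{Gu}. For conditional mean embeddings as regressions see \cite{GLBPGP}. Talwai, Shameli, and Simchi-Levi \cite{TSS} already replace Hilbert--Schmidt smoothness by boundedness, under spectral assumptions.

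\textbf{Inference.} The cross-fitting argument is that of \cite{DML}. The use of mean square continuity to control the variance of a Riesz representer is from \cite{KRRR}. The $L^2$ rates that we rederive for regressions and Riesz representers are of known form \cite{SZ,CDV,KRRR}.

Our contribution is to arrange these ideas so that one scalar inequality is the only result about ridge regression that is needed.

\section{RKHS assumptions}\label{sec:rkhs}

Observations are i.i.d. Write $\P f$ and $\Pn f$ for the population and sample means of a function of one observation, and $\|f\|_2^2=\P f^2$. An estimated function is held fixed in these expressions. The letter $C$ denotes constants that do not depend on sample sizes, penalties, confidence levels, or evaluation points.

Let $\cG$ be a separable reproducing kernel Hilbert space (RKHS) of functions of a variable $W$, with bounded measurable kernel $k$ and feature map $\phi$. A norm or inner product without a subscript is that of the relevant RKHS. We use three standard facts.

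\textbf{Bases.} Every orthonormal basis satisfies $\sum_j e_j(w)^2=k(w,w)$, and $\|f\|_\infty\le C\|f\|$. The form $\P(fg)$ thus has finite trace, so the basis can be chosen with $\P(e_ie_j)=t_j\one_{i=j}$. For $f=\sum_jf_je_j$ and $c\in(1,2]$, put
\[
\|f\|_{\cG^c}^2=\sum_j f_j^2/t_j^{c-1}\qquad(0/0=0),
\]
and write $f\in\cG^c$ if this is finite. This is the source condition \cite[(3.1)]{S}, expressed in the basis $e_j=\sqrt{t_j}\,\varphi_j$. Since the $t_j$ are bounded, $\|f\|\le C\|f\|_{\cG^c}$.

\textbf{Slices.} If $f\in\cG'\otimes\cG$ and $z\in\cG'$, the function $f_z(w)=\langle f,z\otimes\phi(w)\rangle$ represents the functional $h\mapsto\langle f,z\otimes h\rangle$ on $\cG$. Hence
\begin{equation}\label{eq:slice}
f_z\in\cG,\qquad \|f_z\|\le\|z\|\,\|f\|.
\end{equation}

\textbf{Ridge regression.} The ridge regression of a response $U$ on $W$ is the minimizer $\hat f\in\cG$ of $\Pn(U-f)^2+\lambda\|f\|^2$. Its first order condition is
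\begin{equation}\label{eq:foc}
\lambda\langle\hat f,g\rangle=\Pn(Ug-\hat fg)\qquad\text{for all }g\in\cG.
\end{equation}
In terms of kernel matrices, $\hat f(w)=\sum_i\beta_iU_i$ with $\beta=(K_{WW}+n\lambda I)^{-1}K_{Ww}$.

\section{Static sample selection}\label{sec:static}

\subsection{Causal parameters}

We observe $n$ copies of $(SY,S,D,X)$, where $S\in\{0,1\}$ indicates selection, $Y$ is the outcome, $D$ is the treatment, and $X$ are covariates. With potential outcomes $Y^{(d)}$, the targets are
\begin{align*}
\theta_0^{ATE}(d)&=\E[Y^{(d)}], & \theta_0^{DS}(d)&=\E_{\Pt}[Y^{(d)}],\\
\theta_0^{ATT}(d,d')&=\E[Y^{(d')}\mid D=d], & \theta_0^{CATE}(d,v)&=\E[Y^{(d)}\mid V=v].
\end{align*}
For DS we also observe the covariates of $\tilde n$ draws from a second population $\Pt$. For CATE the full covariate vector is $(V,X)$. Each target has an incremental version, in which the potential outcome is replaced by its derivative in the treatment.

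\subsection{Identification}

\begin{assumption}[Selection on observables]\label{as:id}
We have $Y=Y^{(D)}$, $\{Y^{(d)}\}\indep D\mid X$, and $\{Y^{(d)}\}\indep S\mid D,X$. The treatment density given $X$ and the selection probability given $(D,X)$ are positive. For DS, the same holds under $\Pt$, the law of $Y$ given $(S,D,X)$ is shared, and $\Pt\ll\P$.
\end{assumption}

Let $\gamma_0(s,d,x)=\E[SY\mid S=s,D=d,X=x]$, with an extra argument $v$ for CATE. For a function $h$ of $x$, put
\[
(E_1h)(d)=\int h(x)\,\mathrm d\P(x\mid d),\qquad (E_2h)(v)=\int h(x)\,\mathrm d\P(x\mid v).
\]
We keep two conventions of \cite{S}. Identities between conditional means hold at every treatment value for the versions assumed smooth below. For incremental responses, $\nabla_d$ commutes with the conditional mean of $Y^{(d)}$.

\begin{lemma}[Identification]\label{lem:id}
Under Assumption~\ref{as:id}, each target equals $Qh_0$, with $h_0$ and $Q$ as follows.
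\begin{center}
\begin{tabular}{llll}
\toprule
Target & $h_0$ & $Qh$ & $\hat Qh$\\
\midrule
ATE & $\gamma_0(1,d,\cdot)$ & $\P h$ & $\Pn h$\\
DS & $\gamma_0(1,d,\cdot)$ & $\Pt h$ & $\Pt_{\tilde n}h$\\
ATT & $\gamma_0(1,d',\cdot)$ & $(E_1h)(d)$ & $(\hat E_1h)(d)$\\
CATE & $\gamma_0(1,d,v,\cdot)$ & $(E_2h)(v)$ & $(\hat E_2h)(v)$\\
\bottomrule
\end{tabular}
\end{center}
For incremental responses, differentiate $h_0$ in its treatment argument.
\end{lemma}

The proof is in Appendix~\ref{app:id}. The last column is defined next.

\subsection{Algorithm: Continuous treatment}

Each variable has its own RKHS. Let $\cH=\cH_S\otimes\cH_D\otimes\cH_X$, with a further factor $\cH_V$ for CATE.

\begin{assumption}[Regularity]\label{as:reg}
The outcome is bounded. Each kernel is bounded and continuous on a Polish space. For incremental responses, $D$ takes values in an open subset of $\mathbb R$ and the feature map has a bounded derivative $\nabla_d\phi(d)$ in $\cH_D$.
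\end{assumption}

This is the part of \cite[Assumptions 3 and 4]{S} that we need. The kernels need not be characteristic.

\begin{algorithm}[Response curves]\label{alg:static}
Let $\hat\gamma\in\cH$ be the ridge regression of $SY$, with penalty $\lambda$. Let $\hat E_1h$ and $\hat E_2h$ be the ridge regressions of $h(X)$ on $D$ and on $V$, with penalties $\lambda_1$ and $\lambda_2$. Form $\hat h$ from $\hat\gamma$ as $h_0$ is formed from $\gamma_0$, and set $\hat\theta=\hat Q\hat h$.
\end{algorithm}

Appendix~\ref{app:alg} checks that this is \cite[Algorithm 4.4]{S}.

\subsection{Algorithm: Discrete treatment}

Here $D$ and $V$ are discrete and $V$ is counted as part of $X$. Fix $d$, and let $J$ be $1$, $\one_{D=d'}$, or $\one_{V=v}$. Define
\[
m(g)=J\,g(1,d,X),\qquad \theta_0=\P m(\gamma_0),\qquad \alpha_0=\frac{S\,\one_{D=d}\,\E[J\mid X]}{\P(S=1,D=d\mid X)}.
\]
Then $\theta_0$ is the ATE, or the numerator of the ATT or CATE. As in \cite[Theorem 4.5]{S}, the DS case is the ATE case with $\Pt$ in place of $\P$.

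\begin{algorithm}[Cross-fitting]\label{alg:dml}
Split the sample into a fixed number of folds of comparable size. Outside each fold, compute $\hat\gamma$ and the minimizer $\hat\alpha\in\cH$ of $\Pn\{\alpha^2-2m(\alpha)\}+\lambda_3\|\alpha\|^2$. Optionally clip $\hat\alpha$ to an interval containing the range of $\alpha_0$. On the fold, evaluate
\[
\hat\psi=m(\hat\gamma)+\hat\alpha(S,D,X)\{SY-\hat\gamma(S,D,X)\}.
\]
Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the resulting $n$ values.
\end{algorithm}

Write $\psi_0$ for the score at the true functions and $\sigma^2$ for its variance.

\subsection{Guarantees: Continuous treatment}

\begin{assumption}[Smooth regression]\label{as:gamma}
$\gamma_0\in\cH^c$ for some $c\in(1,2]$.
\end{assumption}

\begin{assumption}[Smooth conditional means]\label{as:op}
Let $\cG_j$ be the RKHS of the conditioning variable in $E_j$. For some $c_j\in(1,2]$ and all $h$ in the RKHS of the integrated variable, $\|E_jh\|_{\cG_j^{c_j}}\le C\|h\|$.
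\end{assumption}

The Hilbert--Schmidt condition \cite[Assumption 6]{S} requires $\sum_i\|E_je_i\|^2_{\cG_j^{c_j}}<\infty$ over an orthonormal basis. It implies Assumption~\ref{as:op} by Cauchy--Schwarz. The following is therefore \cite[Theorem 4.8]{S} at full strength.

\begin{theorem}[Uniform consistency]\label{thm:main}
Suppose Assumptions~\ref{as:id}--\ref{as:gamma} hold, together with Assumption~\ref{as:op} for $E_1$ in the case of ATT and for $E_2$ in the case of CATE. Take $\lambda=n^{-1/(c+1)}$ and $\lambda_j=n^{-1/(c_j+1)}$. Then
\begin{align*}
\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty&=O_p\big(n^{-\frac12\frac{c-1}{c+1}}\big),\\
\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty&=O_p\big(n^{-\frac12\frac{c-1}{c+1}}+\tilde n^{-\frac12}\big),\\
\|\hat\theta^{ATT}-\theta_0^{ATT}\|_\infty&=O_p\big(n^{-\frac12\frac{c-1}{c+1}}+n^{-\frac12\frac{c_1-1}{c_1+1}}\big),\\
\|\hat\theta^{CATE}-\theta_0^{CATE}\|_\infty&=O_p\big(n^{-\frac12\frac{c-1}{c+1}}+n^{-\frac12\frac{c_2-1}{c_2+1}}\big).
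\end{align*}
The same rates hold for the four incremental responses.
\end{theorem}

The proof is in Appendix~\ref{app:cons}, where Remark~\ref{rem:finite} adds the finite sample version.

\subsection{Guarantees: Discrete treatment}

Say that an RKHS has \emph{exponent} $b\in[1,\infty]$ if
\begin{equation}\label{eq:b}
\sum_j\min(t_j,\lambda)\le C\lambda^{1-1/b}\qquad\text{for }0<\lambda\le1.
\end{equation}
Every bounded kernel has exponent $1$. The decay $t_j\asymp j^{-b}$ assumed in \cite{S} gives exponent $b$, as one sees by splitting the sum at $j=\lambda^{-1/b}$. Finite rank gives $b=\infty$.

\begin{theorem}[Static inference]\label{thm:inf}
Suppose Assumptions~\ref{as:id}--\ref{as:gamma} hold, $\P(S=1,D=d\mid X)$ is bounded away from zero, $\alpha_0\in\cH^{c_3}$ with $c_3\in(1,2]$, and $\sigma^2>0$. Let $b_3$ be any exponent of $\cH$. Take $\lambda=n^{-1/(c+1)}$ and $\lambda_3=n^{-1/(c_3+1/b_3)}$. Then
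\begin{equation}\label{eq:clt}
\hat\theta=\Pn\psi_0+o_p(n^{-1/2}),\qquad \hat\sigma\overset{p}{\to}\sigma,\qquad \sqrt n(\hat\theta-\theta_0)/\hat\sigma\overset{d}{\to}N(0,1).
\end{equation}
\end{theorem}

Thus $\hat\theta$ is consistent and Gaussian intervals have asymptotically nominal coverage, which is the conclusion of \cite[Theorem 4.9]{S}. The condition $\frac{b_3c_3}{b_3c_3+1}+\frac{c-1}{c+1}>1$ imposed there is not needed, and the choice $b_3=1$ removes spectral decay altogether. In finite rank $\cH^{c_3}=\cH^2$, so Singh's penalty $n^{-1/2}$ for $b_3=\infty$ is included. The proof is in Appendix~\ref{app:inf}.

\begin{remark}
In two places we follow the proof of \cite[Theorem 4.9]{S} rather than the printed formulas. First, the penalty is printed as $n^{-\frac12\frac{c-1}{c+1}}$, but the proof uses the rate belonging to $\lambda=n^{-1/(c+1)}$. Second, the residual is printed with $\hat\gamma(1,D,X)$, but the theorem invoked from \cite{CNS} concerns $\hat\gamma(S,D,X)$. The two scores agree when $k_S(0,1)=0$, because $\hat\alpha$ then vanishes at $S=0$. Neither point concerns Theorem~\ref{thm:main}.
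\end{remark}

\section{Dynamic sample selection}\label{sec:dynamic}

\subsection{Identification}

Selection may now depend on covariates $M$ measured after treatment. In Assumption~\ref{as:id}, add $M$ to the conditioning variables for $S$ and for the shared law of $Y$. Add an argument $m$ to $\gamma_0$ and a factor $\cH_M$ to $\cH$. Put
\[
(E_4h)(d,x)=\int h(m)\,\mathrm d\P(m\mid d,x),\qquad \omega_0(d,x)=\{E_4\gamma_0(1,d,x,\cdot)\}(d,x).
\]
Then $\theta_0^{ATE}(d)=\P\omega_0(d,\cdot)$; see Appendix~\ref{app:id}. For DS, replace $\P$ by $\Pt$ and call the resulting conditional mean $E_5$.

\subsection{Algorithms}

Let $\hat E_4h$ be the ridge regression of $h(M)$ on $(D,X)$, with penalty $\lambda_4$. The estimator of \cite[Algorithm 5.3]{S} is
\[
\hat\omega(d,x)=\{\hat E_4\hat\gamma(1,d,x,\cdot)\}(d,x),\qquad \hat\theta^{ATE}(d)=\Pn\hat\omega(d,\cdot).
\]
For DS, the second regression and the average use $\tilde n$ draws of $(D,X,M)$ from $\Pt$, with penalty $\lambda_5$.

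For binary $D$, let $\pi_0=\P(D=1\mid X)$ and $\rho_0=\P(S=1\mid D,X,M)$. Let $\hat\pi$ and $\hat\rho$ be their ridge estimators with penalties $\lambda_6$ and $\lambda_7$, optionally clipped to intervals containing the true ranges. Write $\pi^d=\pi$ if $d=1$ and $\pi^d=1-\pi$ if $d=0$. Cross-fit as in Algorithm~\ref{alg:dml}, with the score
\[
\hat\psi=\hat\omega(d,X)+\frac{\one_{D=d}}{\hat\pi^d}\Big[\frac{S}{\hat\rho}\{SY-\hat\gamma(1,d,X,M)\}+\hat\gamma(1,d,X,M)-\hat\omega(d,X)\Big].
\]

\subsection{Guarantees: Continuous treatment}

\begin{theorem}[Dynamic uniform consistency]\label{thm:dyn}
Suppose Assumptions~\ref{as:id}--\ref{as:gamma} hold in their dynamic form, and Assumption~\ref{as:op} holds for $E_4$ (for DS, for $E_5$ under $\Pt$). Take $\lambda=n^{-1/(c+1)}$, $\lambda_4=n^{-1/(c_4+1)}$, and $\lambda_5=\tilde n^{-1/(c_5+1)}$. Then
\begin{align*}
\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty&=O_p\big(n^{-\frac12\frac{c-1}{c+1}}+n^{-\frac12\frac{c_4-1}{c_4+1}}\big),\\
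\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty&=O_p\big(n^{-\frac12\frac{c-1}{c+1}}+\tilde n^{-\frac12\frac{c_5-1}{c_5+1}}\big).
\end{align*}
\end{theorem}

This is \cite[Theorem 5.6]{S}. The proof is in Appendix~\ref{app:cons}.

\subsection{Guarantees: Discrete treatment}

\begin{theorem}[Dynamic inference]\label{thm:dyninf}
Suppose the ATE conditions of Theorem~\ref{thm:dyn} hold and $\sigma^2>0$. Suppose $\pi_0$ and $\rho_0$ are bounded away from zero and one, and satisfy source conditions $c_6,c_7\in(1,2]$ in RKHSs with exponents $b_6,b_7$. Take $\lambda_j=n^{-1/(c_j+1/b_j)}$ for $j=6,7$. Then \eqref{eq:clt} holds with $\theta_0=\theta_0^{ATE}(d)$.
\end{theorem}

This gives \cite[Theorem 5.7]{S}, again with no inequality among the exponents. We read the residual variance condition \cite[Assumption 12]{S} on the event $D=d$, where it ensures $\sigma^2>0$. The proof is in Appendix~\ref{app:inf}.

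\section{Conclusion}

Singh's response curve estimators are compositions of scalar ridge regressions and averages, and a deterministic error bound passes through such compositions. The same bound controls mean square error at a rate faster than $n^{-1/4}$, which is why inference needs no spectral decay. We have not revisited the counterfactual distributions or the finite sample Gaussian approximation in the appendices of \cite{S}.

\appendix

\section{Identification}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Assumption~\ref{as:id} gives
\[
\gamma_0(1,d,X)=\E[Y^{(d)}\mid S=1,D=d,X]=\E[Y^{(d)}\mid X]=\E[Y^{(d)}\mid D,X].
\]
Take the mean under $\P$, under $\Pt$, given $D$, or given $V$. For incremental responses, differentiate in $d$ first.
\end{proof}

In the dynamic model, $\gamma_0(1,d,X,M)=\E[Y^{(d)}\mid D=d,X,M]$. Integrating out $M$ gives $\omega_0(d,X)=\E[Y^{(d)}\mid D=d,X]=\E[Y^{(d)}\mid X]$, whose mean is $\theta_0^{ATE}(d)$. The same holds under $\Pt$.

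\section{Algorithm derivation}\label{app:alg}

Let $\xi=(K_{SS}\odot K_{DD}\odot K_{XX}+n\lambda I)^{-1}(S\odot Y)$, where $\odot$ is the entrywise product. Then $\hat\gamma(1,d,x)=\xi^\top(K_{S1}\odot K_{Dd}\odot K_{Xx})$, so for any weights $\beta$,
\[
\sum_i\beta_i\hat\gamma(1,d,X_i)=\xi^\top\{K_{S1}\odot K_{Dd}\odot(K_{XX}\beta)\}.
\]
Uniform weights and ridge weights give the ATE and ATT formulas of \cite{S}. The same linearity gives the other formulas, after inserting the factors for $V$ or $M$ or using the second sample.

The minimizer $\hat\alpha$ lies in the span of the $2n$ representers of $g\mapsto g(S_i,D_i,X_i)$ and $g\mapsto J_ig(1,d,X_i)$. In these coordinates, $n$ times its loss is $\zeta^\top(\Omega+n\lambda_3K)\zeta-2z^\top\zeta$, with $\Omega,K,z$ as in \cite[Algorithm 4.6]{S}. That algorithm solves the resulting normal equations.

\section{Nonparametric consistency proofs}\label{app:cons}

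\subsection{Lemmas}

Let the sequence $(u_i)$ list the functions $1$ and $SY$ together with an orthonormal basis of each of the finitely many RKHSs in use. By Assumption~\ref{as:reg}, $\sum_iu_i^2\le\kappa$ for a constant $\kappa$. Define
\[
\eps^2=\sum_{i,j}\{(\Pn-\P)(u_iu_j)\}^2.
\]
Define $\tilde\eps$ in the same way from the variables observed in the second sample.

\begin{lemma}[Sampling error]\label{lem:sampling}
We have $\E\eps^2\le\kappa^2/n$. Moreover,
\[
|(\Pn-\P)(fg)|\le\eps\,\|f\|\,\|g\|
\]
whenever each of $f,g$ lies in one of the RKHSs or is $1$ or $SY$, the last two being assigned norm one.
\end{lemma}

\begin{proof}
By independence, $\E\eps^2\le n^{-1}\sum_{i,j}\P(u_i^2u_j^2)\le\kappa^2/n$. For the second claim, expand $f$ and $g$ in their bases. The expansions converge uniformly, so Cauchy--Schwarz in $(i,j)$ applies.
\end{proof}

On an RKHS $\cG$ of functions of $W$, put $\|g\|_\lambda^2=\|g\|^2+\lambda^{-1}\|g\|_2^2$.

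\begin{lemma}[Ridge inequality]\label{lem:ridge}
Let $U$ be a bounded response with $\E[U\mid W]=f_0(W)$ and $f_0\in\cG^c$. Let $\hat f$ be its ridge regression with penalty $\lambda$. Suppose that numbers $R\ge0$ and $0\le\eta\le\lambda/2$ satisfy
\begin{equation}\label{eq:hyp}
|(\Pn-\P)(Ug-fg)|\le\eta\,(R+\|f\|)\,\|g\|_\lambda\qquad\text{for all }f,g\in\cG.
\end{equation}
Then
\[
\|\hat f-f_0\|_\lambda\le\frac{2\eta}{\lambda}(R+\|f_0\|)+2\lambda^{\frac{c-1}2}\|f_0\|_{\cG^c}.
\]
\end{lemma}

\begin{proof}
Put $g=\hat f-f_0$. Since $\P(Ug)=\P(f_0g)$, we have $\P(Ug-\hat fg)=-\|g\|_2^2$. Together with \eqref{eq:foc}, this gives
\[
\|g\|_\lambda^2=\lambda^{-1}(\Pn-\P)(Ug-\hat fg)-\langle f_0,g\rangle.
\]
Because $0<c-1\le1$, we have $(t/\lambda)^{c-1}\le1+t/\lambda$ for $t\ge0$. By Cauchy--Schwarz,
\[
|\langle f_0,g\rangle|\le\|f_0\|_{\cG^c}\Big(\sum_jt_j^{c-1}\langle g,e_j\rangle^2\Big)^{1/2}\le\lambda^{\frac{c-1}2}\|f_0\|_{\cG^c}\|g\|_\lambda.
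\]
Apply \eqref{eq:hyp} with $\|\hat f\|\le\|f_0\|+\|g\|_\lambda$. If $g\ne0$, division by $\|g\|_\lambda$ leaves
\[
\|g\|_\lambda\le\frac\eta\lambda(R+\|f_0\|)+\frac12\|g\|_\lambda+\lambda^{\frac{c-1}2}\|f_0\|_{\cG^c}.\qedhere
\]
\end{proof}

\subsection{Main results}

Write $r=\eps/\lambda+\lambda^{(c-1)/2}$ and $r_j=\eps/\lambda_j+\lambda_j^{(c_j-1)/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sampling} and Markov's inequality, $\eps=O_p(n^{-1/2})$ and $\tilde\eps=O_p(\tilde n^{-1/2})$. Since $c,c_j>1$, every penalty in use is at least $2\eps$ with probability tending to one. Fix such a sample.

By Lemma~\ref{lem:sampling}, condition \eqref{eq:hyp} holds with $\eta=\eps$, both for $(U,R)=(SY,1)$ and for $(U,R)=(h(X),\|h\|)$. Lemma~\ref{lem:ridge} and Assumptions~\ref{as:gamma} and~\ref{as:op} give
\begin{equation}\label{eq:two}
\|\hat\gamma-\gamma_0\|_\lambda\le Cr,\qquad \|\hat E_jh-E_jh\|_{\lambda_j}\le Cr_j\|h\|\quad\text{for every }h.
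\end{equation}
Let $q$ be $\eps$, $\tilde\eps$, $r_1$, or $r_2$ for ATE, DS, ATT, or CATE respectively. At every evaluation point,
\[
\|\hat h-h_0\|\le Cr,\qquad\|h_0\|\le C,\qquad |(\hat Q-Q)h|\le Cq\|h\|\quad\text{for every }h\in\cH_X.
\]
The first two bounds follow from \eqref{eq:slice}, with $\nabla_d\phi(d)$ in place of $\phi(d)$ for incremental responses. The third is Lemma~\ref{lem:sampling} with $g=1$ for ATE and DS, and \eqref{eq:two} for ATT and CATE. It holds in particular for $h=\hat h$. Since $Q$ is integration against a probability measure,
\begin{equation}\label{eq:final}
|\hat\theta-\theta_0|\le|Q(\hat h-h_0)|+|(\hat Q-Q)\hat h|\le C\{r+(1+r)q\}.
\end{equation}
The stated penalties give $r=O_p(n^{-\frac12\frac{c-1}{c+1}})$ and $r_j=O_p(n^{-\frac12\frac{c_j-1}{c_j+1}})$.
\end{proof}

\begin{remark}[Finite sample rates]\label{rem:finite}
A tail bound for $\eps$ turns \eqref{eq:final} into a finite sample statement. McDiarmid's inequality \cite{McD} says that if changing one of $n$ independent arguments moves $F$ by at most $a$, then $F\le\E F+a\{n\ln(1/\delta)/2\}^{1/2}$ with probability at least $1-\delta$. It applies to $\eps$ with $a=2\kappa/n$. So for any $\tau\ge\{\ln(2/\delta)/n\}^{1/2}$, we have $\eps\le C\tau$ with that probability. Define $\tilde\tau$ likewise.

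Take $\lambda=\tau^{2/(c+1)}$ and $\lambda_j=\tau^{2/(c_j+1)}$. With probability at least $1-2\delta$, the bounds of Theorem~\ref{thm:main} then hold with $\tau,\tilde\tau$ in place of $n^{-1/2},\tilde n^{-1/2}$ and a constant in place of $O_p$. For $\tau$ below a small constant this is \eqref{eq:final}. For larger $\tau$ the errors are bounded by a constant, because $\lambda\|\hat f\|^2\le\Pn U^2$ for every ridge regression. The choice $\tau=2\ln(2/\delta)/\sqrt n$ gives the finite sample rates of \cite[Appendix D]{S} up to constants.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
The estimator $\hat\omega(d,x)$ has the form $\hat Q\hat h$, now with $\hat h\in\cH_M$. The preceding proof therefore gives \eqref{eq:two} for $j=4$ and $\|\hat\omega-\omega_0\|_\infty\le C\{r+(1+r)r_4\}$. It remains to bound $(\Pn-\P)\omega_0(d,\cdot)$ uniformly in $d$.

Let $(e_i)$ be the basis of $\cH_X$ used in $\eps$. By \eqref{eq:slice}, for each $f\in\cH$ and each $d$ there are $h_i\in\cH_M$ with
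\begin{equation}\label{eq:expand}
f(1,d,x,m)=\sum_ie_i(x)h_i(m),\qquad\sum_i\|h_i\|^2\le C\|f\|^2.
\end{equation}
Take $f=\gamma_0$. Each slice $(E_4h_i)(d,\cdot)$ lies in $\cH_X$ and has norm at most $C\|h_i\|$. Hence $\omega_0(d,\cdot)=\sum_{i,j}a_{ij}e_ie_j$ with $\sum_{i,j}a_{ij}^2\le C$. Cauchy--Schwarz gives $|(\Pn-\P)\omega_0(d,\cdot)|\le C\eps$ for all $d$. For DS, use $E_5$ and $\tilde\eps$ in every step that involves the second sample.
\end{proof}

\section{Semiparametric inference proofs}\label{app:inf}

\subsection{Lemmas}

Conditioning on $X$ shows that $\P m(g)=\P(\alpha_0g)$. Since $J^2=J$, it follows that $\P\{m(g)^2\}=\P(\alpha_0g^2)\le C\|g\|_2^2$ when $\alpha_0$ is bounded.

\begin{lemma}[Nuisance rates]\label{lem:rates}
Let $\hat f\in\cG$ be the ridge regression of a fixed bounded response $U$, or the estimator $\hat\alpha$, before clipping. Suppose its target $f_0$ lies in $\cG^c$, that $\cG$ has exponent $b$, and that $\lambda\asymp n^{-1/(c+1/b)}$. Then
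\[
\|\hat f-f_0\|_\infty=O_p(\lambda^{\frac{c-1}2})=o_p(1),\qquad\|\hat f-f_0\|_2=O_p(\lambda^{\frac c2})=o_p(n^{-1/4}).
\]
\end{lemma}

\begin{proof}
Let $\Lambda(g)$ be $Ug$ or $m(g)$. In both cases $\lambda\langle\hat f,g\rangle=\Pn\{\Lambda(g)-\hat fg\}$ and $\P\Lambda(g)=\P(f_0g)$. Apart from \eqref{eq:hyp}, these are the only properties of $Ug$ used in Lemma~\ref{lem:ridge}. So that lemma applies with $\Lambda(g)$ in place of $Ug$.

The functions $g_j=e_j/\sqrt{1+t_j/\lambda}$ form an orthonormal basis for $\|\cdot\|_\lambda$. By Cauchy--Schwarz, \eqref{eq:hyp} holds with $R=1$ and
\[
\eta^2=\sum_j\{(\Pn-\P)\Lambda(g_j)\}^2+\sum_{i,j}\{(\Pn-\P)(e_ig_j)\}^2.
\]
Since $\|\Lambda(g)\|_2\le C\|g\|_2$ and $\sum_ie_i^2\le C$, condition \eqref{eq:b} gives
\[
\E\eta^2\le\frac Cn\sum_j\|g_j\|_2^2\le\frac Cn\sum_j\min(t_j,\lambda)\le C\lambda^{c+1}.
\]
Thus $\eta/\lambda=O_p(\lambda^{(c-1)/2})=o_p(1)$, and Lemma~\ref{lem:ridge} gives $\|\hat f-f_0\|_\lambda=O_p(\lambda^{(c-1)/2})$. Both claims follow, because $c>1\ge1/b$.
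\end{proof}

Clipping only reduces these errors. With $b=1$, the lemma gives the uniform rate for $\hat\alpha$ conjectured in \cite[Appendix E]{S}.

\begin{lemma}[Cross-fitting]\label{lem:cf}
Suppose $\psi_0$ has mean $\theta_0$ and variance $\sigma^2\in(0,\infty)$. If for every fold $\|\hat\psi-\psi_0\|_2=o_p(1)$ and $\P(\hat\psi-\psi_0)=o_p(n^{-1/2})$, then \eqref{eq:clt} holds.
\end{lemma}

\begin{proof}
Condition on the data outside a fold, and sum over that fold. Then $n^{-1/2}\sum(\hat\psi-\psi_0)$ has conditional mean and variance $o_p(1)$, and $n^{-1}\sum(\hat\psi-\psi_0)^2$ has conditional mean $o_p(1)$. Both are therefore $o_p(1)$. Add over the folds, and apply the central limit theorem and the law of large numbers to $\psi_0$.
\end{proof}

\subsection{Main results}

Write $\Delta_\gamma=\hat\gamma-\gamma_0$, and similarly for the other estimated functions.

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
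Since $\gamma_0$ is the regression of $SY$ and $\P m(g)=\P(\alpha_0g)$, we have $\P\psi_0=\theta_0$ and
\[
\hat\psi-\psi_0=m(\Delta_\gamma)-\alpha_0\Delta_\gamma+\Delta_\alpha(SY-\hat\gamma),\qquad\P(\hat\psi-\psi_0)=-\P(\Delta_\alpha\Delta_\gamma).
\]
By Lemma~\ref{lem:rates}, $\|\hat\gamma\|_\infty=O_p(1)$ and both errors are $o_p(n^{-1/4})$ in $L^2$. Apply Cauchy--Schwarz and Lemma~\ref{lem:cf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyninf}]
By Lemma~\ref{lem:rates} and the proof of Theorem~\ref{thm:dyn}, all four estimated functions converge uniformly. The true denominators are bounded away from zero, so $\|\hat\psi-\psi_0\|_2=o_p(1)$. Iterated expectations give $\P\psi_0=\theta_0$ and
\begin{equation}\label{eq:bias}
\P(\hat\psi-\psi_0)=\P\Big\{\Big(1-\frac{\pi_0^d}{\hat\pi^d}\Big)\Delta_\omega(d,X)\Big\}+\P\Big\{\frac{\one_{D=d}}{\hat\pi^d}\Big(1-\frac{\rho_0}{\hat\rho}\Big)\Delta_\gamma(1,d,X,M)\Big\}.
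\end{equation}
By Lemma~\ref{lem:rates} and the bound on $\rho_0$, the functions $\Delta_\pi$, $\Delta_\rho$, and $\one_{D=d}\Delta_\gamma(1,d,X,M)$ are $o_p(n^{-1/4})$ in $L^2$.

For $\Delta_\omega$, apply \eqref{eq:expand} to $f=\hat\gamma$:
\[
\Delta_\omega(d,x)=\sum_ie_i(x)(\hat E_4h_i-E_4h_i)(d,x)+\int\Delta_\gamma(1,d,x,m)\,\mathrm d\P(m\mid d,x).
\]
Use Cauchy--Schwarz and \eqref{eq:two} on the sum, and Jensen's inequality on the integral. Fixing $D=d$ and $S=1$ costs only a constant factor, by the bounds on the propensities. So with probability tending to one,
\[
\|\Delta_\omega(d,\cdot)\|_2\le C\sqrt{\lambda_4}\,r_4\|\hat\gamma\|+C\|\Delta_\gamma\|_2=O_p(\lambda_4^{c_4/2}+\lambda^{c/2})=o_p(n^{-1/4}).
\]
Hence \eqref{eq:bias} is $o_p(n^{-1/2})$, and Lemma~\ref{lem:cf} applies.
\end{proof}

\end{document}
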